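\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\J}{\mathbf{1}}
\newcommand{\CK}{\mathcal{K}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Strong laws for the clusters of species sampling sequences]{Elementary proofs of the strong laws for the clusters of species sampling sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of the two theorems of Bassetti and Ladelli on the almost sure growth of the number of blocks, and of the number of blocks of a given size, generated by a species sampling sequence whose base measure has atoms. For the first theorem, a single dominated convergence argument covers all indices of regular variation, endpoints included. The second theorem is deduced from the first by erasing observations at random. No Poissonization, Tauberian theorem or quoted result on urn schemes is used. When the base measure has a diffuse component, the hypothesis on its atoms is removed.
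\end{abstract}

\maketitle

\section{Introduction}

A \emph{species sampling random probability} on a Polish space $\XX$ is a random measure
\begin{equation}\label{P}
P=\sum_{j\ge1}p_j\delta_{Y_j},
\end{equation}
whose locations $Y_j$ are drawn independently from a \emph{base measure} $H$, and whose random weights $p_j$ sum to one and are independent of the locations. The Dirichlet and Pitman--Yor processes are the standard examples. For diffuse $H$, the ties in a sample from $P$ are described by the classical theory in \citet{Pit06}. If $H$ has atoms, as in the spike and slab models of \citet{Can17}, several locations may coincide and their clusters merge.

\citet[Theorems 8 and 10]{BL19} determined the almost sure behaviour of the number of clusters after this merging, and of the number of clusters of size $r$; see also \citet{BL20}. Their main theorem, on the total number of clusters, rests on the occupancy theorems of \citet{Kar67}. In the account of that theory by \citet{GHP07}, the mean number of occupied boxes is compared with its Poissonized version. The latter is then evaluated by Karamata's theorems on integrals and Laplace transforms, separately for index $0$, index in $(0,1)$ and index $1$. The theorem on clusters of size $r$ requires in addition the Tauberian theory of small blocks for a latent partition, and a strong law of \citet{Sto68} for weighted sums.

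In this paper we prove both results without these tools, see Theorems \ref{main} and \ref{small}. Apart from textbook probability, the proof of Theorem \ref{main} quotes nothing. That of Theorem \ref{small} quotes only the uniform convergence theorem for slowly varying functions.

The simplification comes from two steps. First, we compare the mean number of distinct values with $G(t)=\sum_j\min(1,ta_j)$, where the $a_j$ are the masses of the atoms of $H$, rather than with the counting function of these masses. The domination needed to pass to the limit is then the inequality $\min(u,y)\le(1+u)\min(1,y)$, whatever the index (Lemma \ref{mean}). Second, if each observation is erased with probability $s$, the expected fraction of clusters that disappear is the generating function of the cluster sizes at $s$. The growth of the total number of clusters determines this fraction, and hence the size distribution (Lemma \ref{thin}).

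Several ingredients are known. The random index identity \eqref{index} is standard for hierarchical models, see \citet{BCR20} and \citet[Proposition 2.1]{FFP25}. Proposition \ref{linear} uses a pathwise form of a truncation in \citet[Section 3]{GHP07}; for samples from mixed laws see also \citet{WX13}. Lemma \ref{slln} is due to Karlin, and we include the usual subsequence proof, as in \citet[Proposition 2]{GHP07}. The function $G$ is a rescaled integrated tail, familiar from estimates of Laplace exponents \citep[Chapter III]{Ber96}, and the tangent inequality in Lemma \ref{G} is the device behind the monotone density theorem \citep[Section 1.7]{BGT87}. The formula for the expected number of species in a subsample goes back to \citet{GT56}. The conclusion of Lemma \ref{thin} is known by Tauberian methods, see \citet[Proposition 1]{Sch10}; we are not aware of an earlier proof by erasure.

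\section{The latent and the observed partition}

Given $(p_j)_{j\ge1}$, let $I_1,I_2,\dots$ be independent indices, each equal to $j$ with probability $p_j$. Take $(Y_j)_{j\ge1}$ independent of the weights and indices, and put $\xi_n=Y_{I_n}$. Conditionally on the measure \eqref{P}, the $\xi_n$ are i.i.d.\ with law $P$, so $(\xi_n)_{n\ge1}$ is a species sampling sequence with base measure $H$.

The ties among $I_1,\dots,I_n$ define the \emph{latent} partition $\Pi_n$ of $\{1,\dots,n\}$, and the ties among $\xi_1,\dots,\xi_n$ define the \emph{observed} partition $\tilde\Pi_n$. For a partition $\pi$, let $|\pi|$ be its number of blocks and $\CK_r(\pi)$ its number of blocks of size $r$. Write $K_n=|\Pi_n|$. As in \citet{BL19}, the standing assumption is that
\begin{equation}\label{div}
\frac{K_n}{c_n}\to S\in(0,\infty)\quad\text{a.s.}
\end{equation}
for a deterministic sequence $c_n\to\infty$ and a random variable $S$.

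Let $I_1^*,I_2^*,\dots$ be the distinct indices in order of appearance, and set $Z_k=Y_{I_k^*}$. These indices are distinct and independent of $(Y_j)_{j\ge1}$, so the $Z_k$ are i.i.d.\ with law $H$ and independent of the latent partition. Since $\{\xi_1,\dots,\xi_n\}=\{Z_1,\dots,Z_{K_n}\}$,
\begin{equation}\label{index}
|\tilde\Pi_n|=R_{K_n},\qquad\text{where }R_m:=\#\{Z_1,\dots,Z_m\}
\end{equation}
is the number of distinct values among $Z_1,\dots,Z_m$.

Let $\XX_0=\{x_1,x_2,\dots\}$ be the set of atoms of $H$, and put
\[
a_j=H(\{x_j\}),\qquad a=H(\XX_0),\qquad \alpha(x)=\#\{j:a_j\ge1/x\}\quad(x>0).
\]
A measurable, eventually positive function $f$ is \emph{regularly varying with index $\rho$} if $f(\lambda t)/f(t)\to\lambda^\rho$ as $t\to\infty$ for every $\lambda>0$. It is \emph{slowly varying} if $\rho=0$. We write $f\sim g$ for $f/g\to1$.

\section{Distinct values in a sample from the base measure}

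\subsection{The linear rate}

\begin{proposition}\label{linear}
For every $H$, $R_m/m\to1-a$ a.s.
\end{proposition}

\begin{proof}
Almost surely no value outside $\XX_0$ occurs twice among the $Z_i$. Hence, for any finite $F\subset\XX_0$,
\[
\sum_{i=1}^m\J\{Z_i\notin\XX_0\}\le R_m\le\#F+\sum_{i=1}^m\J\{Z_i\notin F\}.
\]
By the strong law of large numbers, all limit points of $R_m/m$ lie a.s.\ in the interval $[1-a,1-H(F)]$. Let $F$ increase to $\XX_0$.
\end{proof}

\subsection{Purely atomic base measures}

In this subsection $a=1$. Set
\[
\Phi_m=\E R_m=\sum_j\bigl(1-(1-a_j)^m\bigr),\qquad G(t)=\sum_j\min(1,ta_j)\quad(t>0).
\]
The function $G$ is nondecreasing and $0<G(t)\le t$.

\begin{lemma}\label{slln}
$R_m/\Phi_m\to1$ a.s.
\end{lemma}

\begin{proof}
If $\XX_0$ is finite, both $R_m$ and $\Phi_m$ tend to $\#\XX_0$. Suppose it is infinite, so that $\Phi_m\uparrow\infty$. The variable $R_m$ is the sum over $j$ of the indicators that $x_j$ has been drawn. For $i\ne j$ these have covariance
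\[
(1-a_i-a_j)^m-(1-a_i)^m(1-a_j)^m\le0,
\]
so $\operatorname{Var}R_m\le\Phi_m$. Let $m_k$ be the first $m$ with $\Phi_m\ge k^2$. Then
\[
\E\sum_k(R_{m_k}/\Phi_{m_k}-1)^2\le\sum_kk^{-2}<\infty,
\]
and therefore $R_{m_k}/\Phi_{m_k}\to1$ a.s. The increments of $\Phi$ are at most $1$, so $\Phi_{m_k}\le k^2+1$ and $\Phi_{m_{k+1}}/\Phi_{m_k}\to1$. The claim follows because, for $m_k\le m\le m_{k+1}$,
\[
R_{m_k}/\Phi_{m_{k+1}}\le R_m/\Phi_m\le R_{m_{k+1}}/\Phi_{m_k}.\qedhere
\]
\end{proof}

Summing the identity $\min(1,ta_j)=\int_0^1\J\{v\le ta_j\}\,dv$ over $j$ gives
\begin{equation}\label{Galpha}
G(t)=\int_0^1\alpha(t/v)\,dv=t\int_t^\infty\frac{\alpha(x)}{x^2}\,dx.
\end{equation}

\begin{lemma}\label{G}
If $\alpha$ is regularly varying with index $\sigma_0\in[0,1]$, then so is $G$, and $\alpha(t)/G(t)\to1-\sigma_0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Fix $\lambda,\epsilon>0$. For large $t$, one has $|\alpha(\lambda x)-\lambda^{\sigma_0}\alpha(x)|\le\epsilon\alpha(x)$ for all $x\ge t$. Put $x=t/v$ and integrate over $v\in(0,1)$. By \eqref{Galpha}, $|G(\lambda t)-\lambda^{\sigma_0}G(t)|\le\epsilon G(t)$, which is the first claim.

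For $u,y>0$ we have the tangent inequality $\min(u,y)\le\min(1,y)+(u-1)\J\{y\ge1\}$. Taking $y=ta_j$, summing over $j$ and dividing by $G(t)$, we get
\[
\frac{uG(t/u)}{G(t)}-1\le(u-1)\frac{\alpha(t)}{G(t)}.
\]
Thus every limit point $L$ of $\alpha(t)/G(t)\in[0,1]$ satisfies $u^{1-\sigma_0}-1\le(u-1)L$ for all $u>0$. Equality holds at $u=1$, so the derivatives of the two sides agree there, and $L=1-\sigma_0$.
\end{proof}

\begin{lemma}\label{mean}
If $G$ is regularly varying with index $\sigma_0\in[0,1]$, then
\[
\Phi_m\sim\Gamma(2-\sigma_0)\,G(m).
\]
\end{lemma}

\begin{proof}
For $m\ge2$ and $0\le y\le m$,
\[
1-\Bigl(1-\frac ym\Bigr)^m=\frac{m-1}{m}\int_0^m\min(u,y)\Bigl(1-\frac um\Bigr)^{m-2}du,
\]
since both sides vanish at $y=0$ and have derivative $(1-y/m)^{m-1}$. Take $y=ma_j$ and sum over $j$. As $\sum_j\min(u,ma_j)=uG(m/u)$, this gives
\[
\frac{\Phi_m}{G(m)}=\frac{m-1}{m}\int_0^m\frac{uG(m/u)}{G(m)}\Bigl(1-\frac um\Bigr)^{m-2}du.
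\]
The integrand tends to $u^{1-\sigma_0}e^{-u}$. For $m\ge4$ it is at most $(1+u)e^{-u/2}$, because $\min(u,y)\le(1+u)\min(1,y)$. Dominated convergence completes the proof.
\end{proof}

\section{Asymptotics of the number of clusters}

We can now prove the main theorem of \citet[Theorem 8]{BL19}. The statement there also assumes regular variation of $\alpha$ in (i), and $\ell_0^*(x)\to\infty$ when $\sigma_0=0$. Neither is needed, so the case of finitely many atoms (their Proposition 6) is included.

\begin{thm}\label{main}
Assume \eqref{div}.
\begin{itemize}
\item[(i)] If $a<1$, then $|\tilde\Pi_n|/c_n\to(1-a)S$ a.s.
\item[(ii)] If $a=1$ and $\alpha(x)=x^{\sigma_0}\ell_0^*(x)$, with $0\le\sigma_0\le1$ and $\ell_0^*$ slowly varying, then
\[
\frac{|\tilde\Pi_n|}{c_n^{\sigma_0}\ell_0(c_n)}\to z_0S^{\sigma_0}\quad\text{a.s.}
\]
Here $\ell_0=\ell_0^*$ and $z_0=\Gamma(1-\sigma_0)$ if $\sigma_0<1$, while $\ell_0(x)=\int_x^\infty u^{-1}\ell_0^*(u)\,du<\infty$ and $z_0=1$ if $\sigma_0=1$.
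\end{itemize}
\end{thm}

\begin{proof}
Since $K_n\to\infty$ a.s., (i) follows from \eqref{div}, \eqref{index} and Proposition \ref{linear}.

In case (ii), \eqref{index} and Lemmas \ref{slln}--\ref{mean} give, almost surely,
\begin{equation}\label{unified}
|\tilde\Pi_n|\sim\Gamma(2-\sigma_0)\,G(K_n)\sim\Gamma(2-\sigma_0)\,S^{\sigma_0}G(c_n).
\end{equation}
For the second relation, note that $G(\lambda c_n)\le G(K_n)\le G(\mu c_n)$ eventually whenever $0<\lambda<S<\mu$; divide by $G(c_n)$, let $n\to\infty$, and then let $\lambda,\mu\to S$.

If $\sigma_0<1$, Lemma \ref{G} gives $\Gamma(2-\sigma_0)G(t)\sim\Gamma(1-\sigma_0)\alpha(t)$. If $\sigma_0=1$, \eqref{Galpha} reads $G(t)=t\ell_0(t)$, which also shows that $\ell_0$ is finite. In both cases \eqref{unified} is the assertion.
\end{proof}

We turn to blocks of a fixed size. For $0<\gamma<1$, the binomial series gives
\begin{equation}\label{q}
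1-(1-s)^\gamma=\sum_{r\ge1}q_\gamma(r)s^r\quad(0\le s<1),\qquad q_\gamma(r):=\frac{\gamma\,\Gamma(r-\gamma)}{\Gamma(1-\gamma)\,r!}.
\end{equation}

\begin{lemma}\label{thin}
Let $X=(X_n)_{n\ge1}$ be an i.i.d.\ sequence in $\XX$. Let $D_n$ be the number of distinct values among $X_1,\dots,X_n$, and $D_{n,r}$ the number of those that occur exactly $r$ times. Suppose that $D_n/b(n)\to T\in(0,\infty)$ a.s., where $T$ may be random, $b$ is regularly varying with index $\gamma\in(0,1)$, and $b(n)\to\infty$. Then $D_{n,r}/D_n\to q_\gamma(r)$ a.s.\ for every $r\ge1$.
\end{lemma}

\begin{proof}
Ignoring $X_1,\dots,X_k$ changes $D_n$ by at most $k$. Hence $T$ is constant, by Kolmogorov's zero--one law.

Fix $s\in(0,1)$ and erase each term of $X$ with probability $s$, the erasures being independent of each other and of $X$. The surviving terms form a sequence with the same law as $X$. So the number $D'_m$ of distinct values among the first $m$ survivors satisfies $D'_m/b(m)\to T$ a.s., with the same constant $T$. The number $M_n$ of survivors among $X_1,\dots,X_n$ satisfies $M_n/n\to1-s$ a.s. By (A1) in the Appendix,
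\begin{equation}\label{ratio}
\frac{D'_{M_n}}{D_n}\sim\frac{b(M_n)}{b(n)}\to(1-s)^\gamma\quad\text{a.s.}
\end{equation}
The ratio $D'_{M_n}/D_n$ is the fraction of the $D_n$ values that survive, so it lies in $[0,1]$. Given $X$, a value that occurs $r$ times is lost with probability $s^r$. Dominated convergence for conditional expectations therefore yields
\begin{equation}\label{pgf}
\sum_{r\ge1}\frac{D_{n,r}}{D_n}\,s^r=\E\Bigl[1-\frac{D'_{M_n}}{D_n}\Bigm|X\Bigr]\to1-(1-s)^\gamma\quad\text{a.s.}
\end{equation}
With probability one this holds for all rational $s\in(0,1)$ at once. By \eqref{q} and (A2) in the Appendix, the coefficients converge as claimed.
\end{proof}

Part (i) of the next result is Theorem 10 of \citet{BL19}, without its hypothesis on $\alpha$. Part (ii) is the purely atomic counterpart, which has the same proof.

\begin{thm}\label{small}
Assume \eqref{div} with $c_n=n^\sigma\ell(n)$, where $0<\sigma<1$ and $\ell$ is slowly varying. Let $r\ge1$.
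\begin{itemize}
\item[(i)] If $a<1$, then
\[
\frac{\CK_r(\tilde\Pi_n)}{n^\sigma\ell(n)}\to(1-a)S\,\frac{\sigma\,\Gamma(r-\sigma)}{\Gamma(1-\sigma)\,r!}\quad\text{a.s.}
\]
\item[(ii)] In the setting of Theorem \ref{main}(ii), with $\sigma_0>0$,
\[
\frac{\CK_r(\tilde\Pi_n)}{c_n^{\sigma_0}\ell_0(c_n)}\to z_0S^{\sigma_0}q_{\sigma\sigma_0}(r)\quad\text{a.s.}
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $c(t)=t^\sigma\ell(t)$. In case (i) take $b=c$ and $\gamma=\sigma$. In case (ii) take $b=G\circ c$ and $\gamma=\sigma\sigma_0$. This $b$ is regularly varying with index $\gamma$ by Lemma \ref{G} and (A1), and $b(n)\to\infty$ because $G$ is nondecreasing with positive index.

By Theorem \ref{main}(i) or \eqref{unified}, $|\tilde\Pi_n|/b(n)$ has a.s.\ a finite positive limit. The same is then true conditionally on $P$, for almost every $P$. Given $P$ the $\xi_n$ are i.i.d., so Lemma \ref{thin} shows that $\CK_r(\tilde\Pi_n)/|\tilde\Pi_n|\to q_\gamma(r)$ a.s. Multiply by the limits in Theorem \ref{main}.
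\end{proof}

\begin{rem}
Erasure also gives a short proof of Theorem 2 of \citet{Sch10}. Let $D_n$ and $D_{n,r}$ be the block counts of any exchangeable partition of the positive integers. Suppose that $D_n/b(n)$ tends to a positive constant \emph{in probability}, with $b$ as in Lemma \ref{thin}. The partition of the surviving integers, relabelled in increasing order, has the original law and is independent of the erasures. Hence \eqref{ratio} holds in probability and, by boundedness, \eqref{pgf} holds in $L^1$. Every subsequence thus has a further subsequence along which \eqref{pgf} holds a.s.\ for all rational $s$. By (A2), $D_{n,r}/D_n\to q_\gamma(r)$ in probability.
\end{rem}

\appendix
\section{Two standard facts}

Neither of the following facts is used in the proof of Theorem \ref{main}.

\begin{itemize}
\item[(A1)] \emph{If $f$ is regularly varying with index $\rho$, $y_n\to\infty$ and $x_n/y_n\to\lambda\in(0,\infty)$, then $f(x_n)/f(y_n)\to\lambda^\rho$.}

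This is the sequential form of the uniform convergence theorem, see \citet[Theorem 1.2.1]{BGT87}.

\item[(A2)] \emph{Let $w_{n,r},w_r\in[0,1]$. If $\sum_{r\ge1}w_{n,r}s^r\to\sum_{r\ge1}w_rs^r$ for every rational $s\in(0,1)$, then $w_{n,r}\to w_r$ for every $r$.}

This is the continuity theorem for generating functions. To prove it, let $(w'_r)_r$ be a limit point of the sequences $(w_{n,r})_r$ in the compact space $[0,1]^{\mathbb N}$. By dominated convergence, $\sum_rw'_rs^r=\sum_rw_rs^r$ for all rational $s\in(0,1)$, so $w'_r=w_r$ for every $r$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bassetti et~al.(2020)]{BCR20}
Bassetti, F., Casarin, R., and Rossini, L. (2020). Hierarchical species sampling models. \emph{Bayesian Anal.}, 15:809--838.

\bibitem[Bassetti and Ladelli(2019)]{BL19}
Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727.

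\bibitem[Bassetti and Ladelli(2020)]{BL20}
Bassetti, F. and Ladelli, L. (2020). Asymptotic number of clusters for species sampling sequences with non-diffuse base measure. \emph{Statist. Probab. Lett.}, 162:108749.

\bibitem[Bertoin(1996)]{Ber96}
Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Canale et~al.(2017)]{Can17}
Canale, A., Lijoi, A., Nipoti, B., and Pr\"unster, I. (2017). On the Pitman--Yor process with spike and slab base measure. \emph{Biometrika}, 104:681--697.

\bibitem[Favaro et~al.(2025)]{FFP25}
Favaro, S., Feng, S., and Paguyo, J.~E. (2025). Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741.

\bibitem[Gnedin et~al.(2007)]{GHP07}
Gnedin, A., Hansen, B., and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.}, 4:146--171.

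\bibitem[Good and Toulmin(1956)]{GT56}
Good, I.~J. and Toulmin, G.~H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43:45--63.

\bibitem[Karlin(1967)]{Kar67}
Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401.

\bibitem[Pitman(2006)]{Pit06}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Schweinsberg(2010)]{Sch10}
Schweinsberg, J. (2010). The number of small blocks in exchangeable random partitions. \emph{ALEA}, 7:217--242.

\bibitem[Stout(1968)]{Sto68}
Stout, W.~F. (1968). Some results on the complete and almost sure convergence of linear combinations of independent random variables and martingale differences. \emph{Ann. Math. Statist.}, 39:1549--1562.

\bibitem[Wang and Xie(2013)]{WX13}
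Wang, L.-H. and Xie, J.-S. (2013). Range-renewal structure of i.i.d.\ samplings. arXiv:1310.4259.

\end{thebibliography}

\end{document}
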